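# UPPER AND LOWER BOUNDS ON PARALLEL ORACLE ROUNDS FOR MATCHING FOR TEAMS PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of rounds needed to solve Neufeld and Xiang's parametric formulation of the matching for teams problem when each of the $N$ agent categories can answer one global minimization query per round. With at most $n$ variables per category, their method takes $\widetilde O(nN)$ rounds. We give a deterministic method that takes $\widetilde O(n\sqrt N)$ rounds in two settings: with their oracle and simplicial test functions in fixed dimension, and with arbitrary test functions and an extended oracle that can subtract any continuous function from the cost. Computation between rounds is not counted. In the second setting, the bound is optimal among deterministic algorithms up to logarithmic factors, at inverse-polynomial accuracy and for $\log^8 n\le N\le n^{1/3}$. In the first setting, we prove that $\widetilde\Omega(nN^{1/3})$ rounds are necessary at the same accuracy for $\log^8 n\le N\le n^{1/2}$, even for randomized algorithms and finite markets with costs in $\{0,1\}$. There, the optimal exponent of $N$ remains undetermined between $1/3$ and $1/2$.

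## 1. Introduction

Our aim is to determine how far parallel work across agent categories can improve the complexity bound of Neufeld and Xiang [14] for the matching for teams problem of Carlier and Ekeland [6]. We use the following setting.

**Assumption 1.1.** For $i=1,\dots,N$:

- (A1) the type space $\mathcal X_i$ and the quality space $\mathcal Z$ are compact metric spaces, $\mu_i$ is a probability measure on $\mathcal X_i$, and $c_i:\mathcal X_i\times\mathcal Z\to\mathbb R$ is continuous;
- (A2) the test functions $g_i:\mathcal X_i\to\mathbb R^{m_i}$ and $h:\mathcal Z\to\mathbb R^k$ are continuous, $\|g_i\|,\|h\|\le1$, and $n_i:=m_i+k+1\le n$;
- (A3) the problem $(\mathsf{MT}^*_{\mathsf{par}})$ below has an optimizer with $\|u_i\|\le M$ for all $i$, where $M\ge1$ is known.

For $\omega=(x,z)\in\mathcal X_i\times\mathcal Z$ and $u_i=(y_{i,0},y_i,w_i)\in\mathbb R^{n_i}$, put
$$a_i(\omega):=(1,g_i(x),h(z)),\qquad s_i(\omega,u_i):=c_i(\omega)-\langle a_i(\omega),u_i\rangle .$$
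We call $s_i$ the *slack*. With $\bar g_i:=\int g_i\,d\mu_i$, the parametric formulation of [14] is
$$\max\ J(u):=\sum_{i=1}^N\big(y_{i,0}+\langle\bar g_i,y_i\rangle\big)\quad\text{subject to}\quad s_i(\omega,u_i)\ge0\ \ \forall i,\omega,\qquad\sum_{i=1}^Nw_i=0. \tag{$\mathsf{MT}^*_{\mathsf{par}}$}$$
Its dual $(\mathsf{MT}_{\mathsf{par}})$ minimizes $\sum_i\int c_i\,d\theta_i$ over probability measures $\theta_i$ on $\mathcal X_i\times\mathcal Z$ such that $\int g_i\,d\theta_i=\bar g_i$ and $\int h\,d\theta_i$ does not depend on $i$. The two problems have the same value $\alpha^\star$ [14, Theorem 2.2]. Approximate optimizers of the pair yield approximate matching equilibria [14, Theorem 2.13].

**Definition 1.2 (Oracles and rounds).** A call to the *extended oracle* of category $i$ specifies a continuous function $F$ on $\mathcal X_i\times\mathcal Z$ and returns a minimizer of $c_i-F$ together with the minimum value. The *standard oracle* of [14, Definition 2.4] is the special case $F=\langle a_i(\cdot),u_i\rangle$. In a *round*, an algorithm makes at most one call to each category. The algorithm knows all data except the costs, and its computation between rounds is unrestricted.

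Fix $\epsilon\in(0,1]$ and let $L:=\log(2nNM/\epsilon)$. The cutting-plane method of [14, Theorem 2.5(i)] finds an $\epsilon$-optimizer in $O(nNL)$ rounds. In the scalability experiment of [14, Section 4.3], oracle calls take almost all of the running time, and their parallelization is left for future work. Since a single category can be solved in $\widetilde O(n)$ rounds, one might hope that the factor $N$ is an artifact. We show that it can be reduced, but not removed.

**Related work.** The closest result is due to Dong, Jiang, Lee, Padmanabhan, and Ye [9]. They minimize a sum of convex functions with a number of subgradient calls that is nearly linear in the sum of their dimensions, which here is $\widetilde O(nN)$. Their analysis treats one call at a time, so it gives no better bound on rounds. As they discuss, interior-point methods take $\widetilde O(\sqrt{nN})$ iterations, but each iteration requires the gradient and Hessian of a barrier for every block. That route gives $\sqrt N$ times a higher power of $n$. We follow [9] in combining blockwise cuts with the entropic barrier of Bubeck and Eldan [4]. Our reweighting of blocks is in the spirit of Clarkson [7].

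Lower bounds for parallel convex optimization [1, 5, 8, 13] concern many simultaneous calls to one oracle. They give fewer rounds than the dimension of that oracle. The bounds of [11] for Dantzig–Wolfe methods and of [17] for distributed optimization are governed by powers of $1/\epsilon$. Our lower bounds exceed the dimension of each oracle by a power of $N$, for problems that can be solved with polylogarithmic dependence on $1/\epsilon$. For a single bipartite matching problem, $\widetilde O(n)$ queries of a similar kind suffice [2]. Our construction borrows pointer chasing [15], polynomial designs [16], and moment matching for the OR function [3, 18].

**Contributions and outline of the paper.** We prove the following results.

1. $\widetilde O(n\sqrt N)$ rounds suffice with the extended oracle, and with the standard oracle when the test functions have bounded effective dimension (Theorem 2.2).
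2. For general test functions and $\log^8n\le N\le n^{1/3}$, deterministic algorithms need $\widetilde\Omega(n\sqrt N)$ rounds with either oracle (Theorem 2.4).
3. For finite markets and $\log^8n\le N\le n^{1/2}$, randomized algorithms need $\widetilde\Omega(nN^{1/3})$ rounds with either oracle (Theorem 2.5).

Section 2 states these results. Section 3 presents the algorithm, Section 4 constructs the hard instances, and Section 5 contains the proofs.

**Notions and notations.** Norms are Euclidean, $t^+:=\max\{t,0\}$, and $\mathrm{KL}$ denotes relative entropy. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $L$. An $\epsilon$-optimizer is exactly feasible and has objective value within $\epsilon$ of $\alpha^\star$. We write $\sigma_p(a)$ for the standard deviation of $\langle a,\cdot\rangle$ under a measure $p$. A real log-concave random variable $X$ with mean $0$ and variance $1$ satisfies $\mathbb P[X\ge0]\ge1/e$, has density at most $1$, and has exponential tails [10], [12, Lemmas 5.4, 5.5 and 5.7]. We use these facts in the form
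$$\mathbb P[X\ge1/10]\ge1/4,\qquad\mathbb P[|X|>t]\le e^{1-t}. \tag{1.1}$$

## 2. Round complexity of matching for teams

### 2.1. Upper bounds

**Definition 2.1 (Effective dimension).** The test functions have *effective dimension at most $d\ge1$* if, for every $i$ and every $\delta\in(0,1)$, the range of $a_i$ contains a $\delta$-net of itself with at most $(4n/\delta)^d$ points.

The usual volume bound shows that $d=n$ is always admissible, so we assume $d\le n$. It also shows that $d$ is admissible if $(g_i(x),h(z))$ never has more than $d$ non-zero entries. Hence the simplicial test functions of [14, Setting 2.19], with $\mathcal X_i\subset\mathbb R^{d_i}$ and $\mathcal Z\subset\mathbb R^{d_0}$, have $d\le\max_id_i+d_0+2$, however fine the mesh is.

**Theorem 2.2 (Upper bounds).** *Let Assumption 1.1 hold. A deterministic algorithm computes an $\epsilon$-optimizer of $(\mathsf{MT}^*_{\mathsf{par}})$ in*

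1. *$O(n\sqrt N\,L^5)$ rounds of the extended oracle;*
2. *$O(d^2n\sqrt N\,L^7)$ rounds of the standard oracle, if the effective dimension is at most $d$.*

Under the hypothesis of [14, Theorem 2.5(ii)], we also obtain the measures needed to construct an approximate equilibrium.

**Corollary 2.3.** *Suppose that we are given finitely many constraints of $(\mathsf{MT}^*_{\mathsf{par}})$ which, together with $\sum_iw_i=0$ and $J(u)\ge\alpha^\star$, imply $\|u_i\|\le M$ for all $i$. Let $\hat u$ be the output in Theorem 2.2. Without further calls, one obtains a finitely supported feasible solution of $(\mathsf{MT}_{\mathsf{par}})$ with cost at most $J(\hat u)+\epsilon$.*

### 2.2. Lower bounds

In both theorems below, $n$ is sufficiently large, $\epsilon=n^{-2}$, and the instances satisfy Assumption 1.1 with $M=n^2$. Thus $L=O(\log n)$. The spaces are finite, the costs take values in $\{0,1\}$, and the oracle breaks ties by a fixed order.

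**Theorem 2.4 (General test functions).** *Let $\log^8n\le N\le n^{1/3}$. Every deterministic algorithm that always returns an $\epsilon$-optimizer of $(\mathsf{MT}^*_{\mathsf{par}})$ needs at least $n\sqrt N/\log^5n$ rounds on some instance, even with the extended oracle.*

A *finite market* has finite spaces and the indicators of single points as test functions. Its value $\alpha^\star$ is that of the original matching for teams problem. Placing the points at consecutive integers, and dropping one redundant indicator per space, makes it a one-dimensional instance of [14, Setting 2.19].

**Theorem 2.5 (Finite markets).** *Let $\log^8n\le N\le n^{1/2}$. Every randomized algorithm that returns an $\epsilon$-optimizer with probability at least $2/3$ on every finite market needs at least $nN^{1/3}/\log^3n$ rounds in the worst case, even with the extended oracle.*

**Remark 2.6.** Theorems 2.2(1) and 2.4 show that the deterministic round complexity with the extended oracle is $n\sqrt N$ up to logarithmic factors, in the stated range. For simplicial test functions in fixed dimension, Theorems 2.2(2) and 2.5 only place the exponent of $N$ in $[1/3,1/2]$, and we do not close this gap. The condition $N\le n^{1/2}$ agrees with the scaling in [14, Remark 2.21] for spaces of dimension at least two. Our algorithm uses exact integrals of log-concave functions, and we make no claim about its arithmetic cost.

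## 3. Cutting-plane method

The method keeps a feasible point, called the *anchor*, and repeatedly averages it with query points that reach a target objective value. Each category objects to only $\widetilde O(n)$ query points. Averaging $\widetilde O(n\sqrt N)$ points therefore repairs violations up to about $\sqrt N$ times the anchor's slack. A second family of cuts ensures that larger violations occur only $\widetilde O(n\sqrt N)$ times, over all categories together.

Let $\mathcal B_i\subset\mathbb R^{n_i}$ be the closed ball of radius $2M$ about the origin, and let $\mathcal B:=\prod_i\mathcal B_i$.

**Definition 3.1 (Localizer).** A *localizer* acts either on one block $u_i$ or on the whole vector $u$. It consists of:

- a *prior* $p$, which is a log-concave probability density whose support is a convex body containing $\mathcal B_i$, respectively $\mathcal B$;
- a finite convex *penalty* $V\ge0$, initially zero;
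- a *budget* $H\ge1$ and a *weight* $W>0$.

Its *barrier* is
$$\phi(u):=\sup_\lambda\Big\{\langle\lambda,u\rangle-\log\int e^{\langle\lambda,v\rangle-V(v)}\,p(dv)\Big\}.$$

We use standard properties of exponential families. The function $\phi$ is convex, lower semicontinuous, and non-negative. It is finite exactly on the interior of the support, where it is differentiable. For $\lambda=\nabla\phi(u)$, the supremum is attained, and the *tilted measure* proportional to $e^{\langle\lambda,v\rangle-V(v)}p(dv)$ is log-concave with mean $u$. Finally, Jensen's inequality gives, for every probability measure $\varrho$,
$$\phi\Big(\int v\,\varrho(dv)\Big)\le\mathrm{KL}(\varrho\,\|\,p)+\int V\,d\varrho. \tag{3.1}$$

Given finitely many localizers and a closed convex set $C\subseteq\mathcal B$, a *step* chooses a minimizer $u$ over $C$ of
$$\Psi:=\sum_jW_j\,\phi_j/H_j .$$
Any of the localizers may then be *hit*. To hit localizer $j$, we add to $V_j$ a finite convex function $\pi\ge0$ such that $\{\pi\ge1\}$ has probability at least $1/4$ under its tilted measure at $u$. We then multiply $W_j$ by $1+1/(12H_j)$.

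**Lemma 3.2 (Simultaneous cutting).** *Suppose that $u^\dagger\in C$ satisfies $\phi_j(u^\dagger)\le H_j$ for all $j$ at all times. Let $W_j^0$ be the initial weights, and assume $\sum_jW_j^0\le2$. Then:*

1. *localizer $j$ is hit at most $24H_j\log(4/W_j^0)$ times;*
2. *at each step, the numbers $D_j:=1+\langle\nabla\phi_j(u),u-u^\dagger\rangle/H_j$ are non-negative and satisfy $\sum_jW^0_jD_j\le4$.*

The next lemma is the only place where the two parts of Theorem 2.2 differ. Put $\eta:=\epsilon/(16N)$.

**Lemma 3.3 (Margin test).** *Let $\kappa=1$ in case (1) of Theorem 2.2, and let $\kappa=O(dL)$ be a suitable integer in case (2). There are maps $\tilde a_i$ into the range of $a_i$, with $\|\tilde a_i-a_i\|\le\eta/(4M)$, that have the following property. Given a log-concave density $p$ on $\mathcal B_i$ with mean $u_i$, one can use $\kappa$ calls to reach one of two outcomes.*

- *Pass: $s_i(\omega,u_i)\ge\sigma_p(\tilde a_i(\omega))/(10\kappa)$ for all $\omega$.*
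- *Fail: we obtain a value $a$ of $\tilde a_i$ such that $\langle a,v-u_i\rangle\le\sigma_p(a)/10-2\eta$ for every $v\in\mathcal B_i$ whose slacks are all at least $4\eta$.*

Set
$$H:=n\log(4M/\eta),\qquad\Lambda:=2\sqrt N,\qquad\tau:=2+\log(4R),\qquad\Gamma:=80\kappa\tau\Lambda,$$
where $R$ is the least positive integer with $R\ge24\,\Gamma H\log(4N)$. Then $R=O(\kappa n\sqrt NL^3)$.

**Algorithm 1** (input: a target $\alpha$ with $|\alpha|\le3NM$).

Let $C:=\{u\in\mathcal B:\sum_iw_i=0,\ J(u)\ge\alpha\}$. Initialize the anchor as $u_i^0:=(-10M,0,0)$. Perform $\lceil\log_2(52NM/\epsilon)\rceil$ *epochs*, each consisting of Lines 1–4.

1. For each $i$, create a *fine* localizer on block $i$ with uniform prior on $\mathcal B_i$, budget $H$, and weight $1/N$.
2. For each record $(u^t,p^t)$ from the preceding epoch, create a *coarse* localizer on the whole vector. Its prior is the law of $u^t+\Lambda(Y-u^t)$ with $Y\sim p^t$. Its budget is $3\sqrt NH$ and its weight is $1/R$. Discard all older localizers.
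3. Perform steps until $R$ of them are accepted. Abort if this takes more than $2R$ steps, or if $\Psi$ is nowhere finite on $C$. At a step with point $u$, let $p_i$ be the tilted measure of the $i$-th fine localizer, and proceed as follows.
   - (a) Apply the margin test to every $p_i$ in parallel. If category $i$ fails with vector $a$, hit its fine localizer with
   $$\pi(v):=\Big(1+\frac{\langle a,v-u_i\rangle-\sigma_{p_i}(a)/10}{\eta}\Big)^+ .$$
   - (b) Call each oracle at $(u_i+\Gamma u_i^0)/(1+\Gamma)$. If $s_i(\omega,u_i)\ge-\Gamma s_i(\omega,u_i^0)$ for all $i,\omega$, *accept* the step and record $(u,\bigotimes_ip_i)$.
   - (c) Otherwise, *reject* the step. Take one returned pair $(i,\omega)$ that violates this inequality, and put $a:=\tilde a_i(\omega)$. Hit every coarse localizer $t$ for which $\sigma_{p_i^t}(a)\le80\kappa\,s_i(\omega,u_i^0)$, using
   $$\pi(v):=\Big(1+\frac{\langle a,v_i-u_i\rangle}{\Lambda\,\sigma_{p_i^t}(a)}\Big)^+ .$$
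4. Replace $u^0$ by $\frac12u^0+\frac1{2R}\sum_tu^t$, where the sum runs over the accepted points.

After the last epoch, use one round to check the anchor. Return it if it is feasible, and abort otherwise.

By (1.1), the hits in (a) and (c) are admissible.

**Proposition 3.4 (Properties of Algorithm 1).** *Algorithm 1 takes $O(\kappa^2n\sqrt NL^4)$ rounds. Any point it returns is feasible and satisfies $J\ge\alpha-\epsilon/4$. It does not abort if $\alpha\le\alpha^\star-\epsilon/4$.*

## 4. Hard instances

The instances ask whether a layered graph contains a usable path. Testing an edge takes nearly $n$ calls, and the relevant edges of a layer become known only after the preceding layers have been explored. The difficulty is that a fractional solution can use a blocked edge when other edges handled by the same category carry flow. We limit this effect by assigning every edge to several categories.

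**Setting 4.1 (Parameters and graph).** Let $\ell:=\lceil3\log_2n\rceil$ and $n_0:=\lfloor n/3\rfloor$. The number $q$ is a power of two, and $b:=4\log_2q$. There are two cases.

- **(F)**, for Theorem 2.5: $q$ is maximal with $q^3+3\le N$, $B:=q$, and $T:=\lfloor q/(24\sqrt\ell)\rfloor$.
- **(G)**, for Theorem 2.4: $q$ is maximal with $q^2+3\le N$, $B:=\lceil24b\ell^{3/2}\rceil$, and $T:=\lfloor q/B\rfloor$.

For large $n$, both cases satisfy
$$B\le q,\qquad4b\le T\le q,\qquad TBq+3\le N,\qquad Tq^4=o(n).$$
Put $B':=B/(2\sqrt\ell)$.

The graph has vertex levels $0,\dots,T$, each a copy of $\{0,1\}^{b-1}$. The edges of layer $t\in\{1,\dots,T\}$ form a copy of $\{0,1\}^b$. An edge joins its prefix at level $t-1$ to its suffix at level $t$. The source is the zero string at level $0$, and level $T$ is merged into a single sink. Write $E$ for the edge set. A source–sink path $e_1,\dots,e_T$ is specified by bits $\beta_1,\dots,\beta_T$, through $e_t=(\beta_{t-b+1},\dots,\beta_t)$ with $\beta_t:=0$ for $t\le0$. The *sibling* $e_t'$ is obtained by flipping the last bit of $e_t$.

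Identify the edges of each layer with the polynomials of degree at most $3$ over $\mathbb F_q$, in such a way that siblings differ by a non-zero constant. Fix $B$ elements of $\mathbb F_q$. For each layer, each fixed element $x$, and each $y\in\mathbb F_q$, form the *class* of all edges $e$ of that layer with $e(x)=y$. Every edge lies in $B$ classes. Two distinct edges share at most three classes, and siblings share none.

**Setting 4.2 (Market).** The goods are $e^+,e^-$ for $e\in E$, and $z_1,\dots,z_{n_0}$. We scale all measures to have total mass $Q:=|E|+n_0$. A type has cost $0$ for the goods it *accepts* and cost $1$ for all others. There are two public categories.

- The first has a unit-mass type accepting $\{e^+,e^-\}$ for each $e$, and a unit-mass type accepting $z_j$ for each $j$.
- The second has a type for each vertex $v$, accepting $e^+$ for incoming edges and $e^-$ for outgoing edges. Its mass is $\operatorname{outdeg}(v)-\mathbb 1_{\{v=\text{source}\}}+\mathbb 1_{\{v=\text{sink}\}}$. One further type, of mass $n_0$, accepts all $z_j$.

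Each class $S_i$ defines a category $i$ with the following types:

- a unit-mass type $x_j$ accepting $z_j$, for each $j$;
- a unit-mass type $x_e$ accepting $e^-$, for each $e\in S_i$;
- one type of mass $|E|-|S_i|$ accepting $f^\pm$ for all $f\notin S_i$.

For $e\in S_i$, the *gadget* $(i,e)$ consists of $n_0$ hidden labels, indexed by $j$. The label *in* means that $x_e$ also accepts $z_j$. The label *out* means that $x_j$ also accepts $e^+$. The label *bridge* means both. We add categories with zero cost to bring the total to $N$. The test functions are the indicators of types and goods.

A path $P$ determines a measure $\nu^P$ that puts unit mass on $e^+$ for $e\in P$, on $e^-$ for $e\notin P$, and on every $z_j$. In case (G), we add each path $P$ to $\mathcal Z$ as a further point, with $h(P):=\nu^P/Q$. This adds no test functions. The types above do not accept these points. One of the zero-cost categories is replaced by a *guard*, whose only type accepts exactly the paths on a hidden list.

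For a path $e_1,\dots,e_T$, define
$$K:=\{e_1',\dots,e_T',e_T\},\qquad\rho(f):=\sum_{e\in K\setminus\{f\}}\#\{i:e,f\in S_i\}\le6 .$$

**Lemma 4.3 (Value gap).**

1. *Every such instance satisfies Assumption 1.1 with $M=n^2$.*
2. *Suppose that every gadget of $e_1,\dots,e_T$ has a bridge and, in case (G), that this path is listed. Then $\alpha^\star=0$.*
3. *Suppose that every edge of $K$ has at least $B'$ gadgets without a bridge and, in case (G), that every listed path $P$ satisfies $\sum_{f\in P}\rho(f)\le B'/2$. Then $\alpha^\star>n^{-2}$.*

## 5. Proof of theoretical results

### 5.1. Proof of the upper bounds

*Proof of Lemma 3.2.* Consider a step with point $u$, and let $\lambda_j:=\nabla\phi_j(u)$. A hit multiplies the integral defining $\phi_j$, evaluated at $\lambda_j$, by at most $1-\frac14(1-e^{-1})\le e^{-1/6}$. Hence the updated barriers satisfy
$$\phi_j^{\rm new}(v)\ge\phi_j(u)+\langle\lambda_j,v-u\rangle+\tfrac16\mathbb 1_{\{j\text{ is hit}\}}\qquad\text{for all }v .$$
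The optimality of $u$ gives
$$\sum_j\frac{W_j}{H_j}\langle\lambda_j,v-u\rangle\ge0\qquad\text{for all }v\in C. \tag{5.1}$$
Raising the weights cannot decrease $\Psi$. Thus $\min_C\Psi$ grows by at least $\sum_{j\text{ hit}}W_j/(6H_j)$, which is twice the growth of $\sum_jW_j$. It follows that, at all times,
$$2\sum_j(W_j-W_j^0)\le\min_C\Psi\le\Psi(u^\dagger)\le\sum_jW_j .$$
Therefore $\sum_jW_j\le4$. Statement (1) follows from $\log(1+t)\ge t/2$ on $[0,1]$.

By convexity, $\langle\lambda_j,u^\dagger-u\rangle\le\phi_j(u^\dagger)-\phi_j(u)\le H_j$, so $D_j\ge0$. Applying (5.1) with $v=u^\dagger$ gives $\sum_jW_j^0D_j\le\sum_jW_jD_j\le\sum_jW_j\le4$. ∎

*Proof of Lemma 3.3.* In case (1), take $\tilde a_i=a_i$ and minimize $s_i(\omega,u_i)-\sigma_p(a_i(\omega))/10$ with one call. If the minimum is non-negative, the test passes. Otherwise the minimizer $\omega$ gives the required vector, because
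$$\langle a_i(\omega),v-u_i\rangle=s_i(\omega,u_i)-s_i(\omega,v). \tag{5.2}$$

In case (2), let $\tilde a_i$ round $a_i$ to an $\eta/(4M)$-net of size $S\le(16nM/\eta)^d$. On differences of points of $\mathcal B_i$, rounding changes inner products by at most $\eta$. Choose $\kappa=O(dL)$ such that
$$S(3/4)^\kappa+S\kappa e^{1-\kappa/10}<1 .$$
Draw $Y_1,\dots,Y_\kappa$ independently from $p$, and put $v_l:=u_i+(Y_l-u_i)/\kappa\in\mathcal B_i$. By (1.1), with positive probability every point $a$ of the net satisfies
$$\frac{\sigma_p(a)}{10\kappa}\le\max_l\,\langle a,v_l-u_i\rangle\le\frac{\sigma_p(a)}{10}.$$
This condition does not involve the costs, so we can select such points deterministically. Call the oracle at each of them.

If all slacks at all $v_l$ are at least $\eta$, then (5.2) and the left inequality show that the test passes. Otherwise we obtain $\omega$ and $l$ with $s_i(\omega,v_l)<\eta$. For $a=\tilde a_i(\omega)$ and $v$ as in the statement,
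$$\langle a,v-v_l\rangle\le\eta-4\eta+\eta=-2\eta .$$
Adding the right inequality completes the proof. ∎

*Proof of Proposition 3.4.* There are $O(L)$ epochs, each with at most $2R$ steps of $\kappa+1$ rounds. Initially $\alpha-J(u^0)\le13NM$, and each epoch at least halves the positive part of this quantity. The constraint $\sum_iw_i=0$ is preserved. This proves the first two assertions.

Now assume $\alpha\le\alpha^\star-\epsilon/4$. Let $u^\dagger$ be the optimizer in (A3) with every $y_{i,0}$ lowered by $4\eta$. Then $u^\dagger\in C$, all its slacks are at least $4\eta$, and the ball of radius $\eta/2$ about $u_i^\dagger$ lies in $\mathcal B_i$. We prove by induction that every epoch finishes and leaves the following two properties.

- **(I1)** For each $i$, there is a set $\mathcal T_i$ of at least $3R/4$ accepted steps such that the new anchor satisfies
$$s_i(\omega,u_i^0)\ge\frac1{20\kappa R}\sum_{t\in\mathcal T_i}\sigma_{p_i^t}(\tilde a_i(\omega))\qquad\text{for all }\omega .$$
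- **(I2)** For each record $t$, let $\varrho^t$ be the law of $u^\dagger+(\Lambda-1)(Y-u^t)$ with $Y\sim p^t$. Its relative entropy with respect to the coarse prior built from this record is at most $\frac52\sqrt NH$.

Property (I1) implies that the anchor is feasible, so the induction proves the last assertion.

*Step 1: the budgets are respected.* We have $\|a\|\le2$ for every value $a$ of $\tilde a_i$. By Lemma 3.3, every penalty added in (a) therefore vanishes on the ball of radius $\eta/2$ about $u_i^\dagger$. Applying (3.1) to the uniform measure on this ball shows that the fine barrier at $u^\dagger$ is at most $H$.

For a hit in (c), write $\sigma:=\sigma_{p_i^t}(a)$. By (5.2) and the rejection criterion,
$$\langle a,u_i^\dagger-u_i\rangle\le s_i(\omega,u_i)-4\eta+\eta\le-\Gamma s_i(\omega,u_i^0)\le-\tau\Lambda\sigma .$$
Thus, under $\varrho^t$, the added penalty is at most $(1-\tau+|X|)^+$ for a standardized log-concave variable $X$. By (1.1), its expectation is at most $e^{2-\tau}=1/(4R)$. There are at most $2R$ hits, and $\varrho^t$ has mean $u^\dagger$. By (3.1) and (I2) for the preceding epoch, the coarse barrier at $u^\dagger$ is at most $\frac52\sqrt NH+\frac12\le3\sqrt NH$. Hence Lemma 3.2 applies.

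*Step 2: few steps are rejected.* By (A3), $c_i\ge-2M$. In the first epoch, the anchor's slacks are therefore at least $8M$, while slacks on $\mathcal B$ are at least $-6M$. No step is rejected.

In a later epoch, (I1) and Markov's inequality show that each rejection hits at least $R/2$ of the $R$ coarse localizers. Each of these is hit at most $72\sqrt NH\log(4R)$ times. So there are at most $144\sqrt NH\log(4R)<R$ rejections, and the epoch finishes.

*Step 3: proof of (I1).* Category $i$ fails at most $24H\log(4N)\le R/\Gamma\le R/4$ times. Let $\mathcal T_i$ consist of the accepted steps at which it passes. At each of the other accepted steps, its slack at $\omega$ is at least $-\Gamma s_i(\omega,u_i^0)$, where $u^0$ is the old anchor. These steps contribute at least $-\frac12s_i(\omega,u_i^0)$ to the slack of the average in Line 4. The term $\frac12u^0$ cancels this loss, and the steps in $\mathcal T_i$ give (I1).

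*Step 4: proof of (I2).* The density of $p^t$ on $\mathcal B$ is $e^{-U}$, where
$$U(v)=\sum_i\big(V_i(v_i)-\langle\lambda_i,v_i\rangle\big)+\text{const}$$
and $V_i,\lambda_i$ belong to the fine localizers at step $t$. Since $V_i\ge0=V_i(u_i^\dagger)$, Lemma 3.2(2) gives
$$U(u^\dagger)-\mathbb E\,U(Y)\le\sum_i\langle\lambda_i,u_i^t-u_i^\dagger\rangle\le3NH .$$
Contracting by the factor $1/\Lambda$ about $u^t$ maps the coarse prior to $p^t$. It maps $\varrho^t$ to the law of
$$Y':=(1-1/\Lambda)Y+u^\dagger/\Lambda .$$
The differential entropy of $Y'$ is $\mathbb E\,U(Y)+(\sum_in_i)\log(1-1/\Lambda)$. By the convexity of $U$, the relative entropy in question is at most
$$\frac{U(u^\dagger)-\mathbb E\,U(Y)}{\Lambda}-Nn\log\Big(1-\frac1\Lambda\Big)\le\frac{3NH+2Nn}{\Lambda}\le\frac52\sqrt NH .$$
This completes the induction. ∎

*Proof of Theorem 2.2.* We have $|\alpha^\star|\le2NM$, so Algorithm 1 succeeds for $\alpha=-3NM$. Bisect $[-3NM,3NM]$, moving the lower endpoint after a success and the upper endpoint after an abort. After $O(L)$ runs, the endpoints satisfy $\alpha^+-\alpha^-\le\epsilon/2$. By Proposition 3.4, $\alpha^\star\le\alpha^++\epsilon/4$, and we hold a feasible point with $J\ge\alpha^--\epsilon/4$. This point is an $\epsilon$-optimizer. ∎

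*Proof of Corollary 2.3.* Form the linear program consisting of the given constraints, all constraints returned by the oracles, and $\sum_iw_i=0$. It has an optimizer with $\|u_i\|\le M$ for all $i$. Every oracle answer remains correct for this program. The preceding proofs do not use the product structure of the index sets $\mathcal X_i\times\mathcal Z$, so they apply to the same run, with the same maps $\tilde a_i$. Hence the program has value at most $J(\hat u)+\epsilon$. A solution of its linear programming dual gives the required measures. ∎

### 5.2. Proof of the lower bounds

*Proof of Lemma 4.3.* (1) We have $n_i\le2n_0+O(|E|)\le n$, and all values of $g_i$ and $h$ are probability vectors. Take an optimizer of the finite linear program, and write $\psi_i(x):=y_{i,0}+\langle g_i(x),y_i\rangle$. Feasibility implies $\psi_i+\max w_i\le1$.

Raise all coordinates of $w_i$ that are below $\max w_i-Q$ to this level. Every non-zero entry of $h(z)$ is at least $1/Q$. So whenever $\langle h(z),w_i\rangle$ changes, its new value is at most $\max w_i-1$, and the constraints at $z$ still hold.

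Next subtract the non-negative vector $N^{-1}\sum_jw_j$ from every $w_i$, which restores $\sum_iw_i=0$. Shift each $w_i$ by a constant to make its first coordinate zero, and take each $\psi_i$ as large as feasibility permits. The result is an optimizer with entries $O(Q)$, and hence with $\|u_i\|\le n^2$.

(2) Use the measure $\nu^P$ of the given path in all categories other than the guard, and the point $P$ in the guard. The public categories have zero cost. A class contains at most one edge $e$ of the path. If $j$ is a bridge of its gadget, match $x_e$ to $z_j$ and $x_j$ to $e^+$. All other types can be matched to their publicly accepted goods.

(3) Take an optimizer of $(\mathsf{MT}_{\mathsf{par}})$, scaled by $Q$. Its total cost is $\Delta:=Q\alpha^\star$, and its common moment vector is a measure $\nu$ on the goods. In any category other than the guard, replacing a point $P$ by the distribution $h(P)$ does not increase the cost. Thus each of these categories has a transport plan to $\nu$ of cost at most $\Delta$. In particular, for every set $G$ of goods,
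$$\nu(G)\le\Delta+\text{mass of the types that accept some good in }G. \tag{5.3}$$

Put $\xi_e:=\nu(e^+)$. In each public category, the accepted sets partition the goods. By (5.3) and the equality of total masses, their $\nu$-masses differ from the corresponding type masses by at most $2\Delta$ in total. In particular,
$$\sum_e|\nu(e^+)+\nu(e^-)-1|+\sum_j|\nu(z_j)-1|\le2\Delta, \tag{5.4}$$
and $\xi$ satisfies the conservation equations of a unit source–sink flow with total error at most $4\Delta$. So each layer carries flow at most $1+4\Delta$. Since $K$ is the set of edges leaving the path's vertices at levels $0,\dots,T-1$, we also have $\sum_{e\in K}\xi_e\ge1-4\Delta$.

Suppose that the gadget $(i,e)$ has no bridge, and let $O$ be the set of its indices labelled *out*. Take
$$G:=\{e^+\}\cup\{z_j:j\in O\}\cup\{f^-:f\in S_i\setminus\{e\}\}.$$
Only the types $x_j$ with $j\in O$ and $x_f$ with $f\ne e$ accept goods in $G$. Hence (5.3) and (5.4) give
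$$\xi_e\le\sum_{f\in S_i\setminus\{e\}}\xi_f+3\Delta .$$
Average over the gadgets of $e$ that have no bridge, and sum over $e\in K$. This yields
$$1-4\Delta\le\frac1{B'}\sum_f\rho(f)\xi_f+3(T+1)\Delta. \tag{5.5}$$

In case (F), we have $\sum_f\rho(f)\xi_f\le6T(1+4\Delta)$ and $B'\ge12T$. In case (G), the guard's plan expresses $\nu$ as a sub-convex combination of listed measures $\nu^P$, plus a measure of mass at most $\Delta$. So $\sum_f\rho(f)\xi_f\le B'/2+6\Delta$, and $B'\ge3$.

In both cases, the first term on the right of (5.5) is at most $\frac12+2\Delta$. Therefore $\Delta\ge1/(24T)$, and $\alpha^\star\ge1/(24TQ)>n^{-2}$. ∎

*Proof of Theorems 2.4 and 2.5.* Put
$$r:=\lfloor n_0/(50\ell)\rfloor,\qquad T_0:=\lceil T/b\rceil-1 .$$
We show that $rT_0$ rounds do not suffice. This number is $\Omega(nN^{1/3}/\log^{5/2}n)$ in case (F) and $\Omega(n\sqrt N/\log^{9/2}n)$ in case (G), which implies the theorems. All $o(1)$ terms refer to $n\to\infty$.

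*Step 1: random labels.* Choose the path bits $\beta_1,\dots,\beta_T$ and one more bit $\chi$ independently and uniformly. Call $e_1,\dots,e_{T-1}$ *valid*, and call $e_T$ valid if $\chi=1$. All other edges are invalid.

Let $X+\ell$ have the binomial distribution with parameters $(2\ell,1/2)$. Generate each gadget independently as follows.

- Mark $\ell^2$ uniformly chosen indices.
- Draw $X$, conditioned to be odd if the edge is valid and even otherwise.
- Label a uniformly chosen set of $X^2$ marked indices *bridge*.
- Label every other index *in* or *out* by a fair coin.

Every gadget of a valid edge has a bridge. A gadget of an invalid edge has no bridge with probability $2\binom{2\ell}{\ell}4^{-\ell}\ge\ell^{-1/2}$. By Chernoff's bound, when $\chi=0$, the gadget condition of Lemma 4.3(3) fails with probability at most $(T+1)e^{-B'/4}=o(1)$.

We have $\mathbb E[(-1)^Xp(X)]=0$ for every polynomial $p$ of degree less than $2\ell$. Given $X$, the probability of any bridge pattern on $\ell-1$ marked indices is a polynomial of degree at most $\ell-1$ in $X^2$. These patterns therefore have the same law for valid and invalid edges.

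*Step 2: calls as probes.* A call to the category of a class can be answered by probing labels. Give cost $0$ to every entry that depends on an unprobed label, and find the first minimizer of the resulting objective. If its cost depends on an unprobed label, probe that label and repeat. Otherwise return it. This produces the true first minimizer. Each probe ends the call with conditional probability at least $1/2$.

The labels within a gadget are exchangeable, so we may generate them in the order in which they are probed. For each gadget, draw in advance the marked positions in this order and a coin for every position. Also draw two bridge patterns on the marked positions, one from the valid law and one from the invalid law. By Step 1, we can couple the patterns to agree in their first $\ell-1$ entries. At the end, assign the unused positions to the unprobed indices in increasing order.

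Let $\Omega$ denote all these draws together with the algorithm's random bits. It is independent of $(\beta,\chi)$. The probability that the first $8r$ positions of a gadget include at least $\ell$ marked ones is at most
$$\binom{\ell^2}{\ell}(8r/n_0)^\ell\le(8e\ell r/n_0)^\ell\le n^{-3}.$$
There are at most $n^2$ gadgets. Hence, with probability $1-o(1)$,
$$\text{the first }8r\text{ probes of each gadget have the same answers whether or not its edge is valid.} \tag{5.6}$$

*Step 3: a reference run.* Run the algorithm for $T_0$ phases of $r$ rounds each. In phase $t$, answer new probes as though exactly $e_1,\dots,e_{tb}$ were valid. Stop the run if some category needs more than $4r$ probes in one phase. By Step 2 and Hoeffding's inequality, this has probability at most $NT_0e^{-r/2}=o(1)$.

In case (G), start with an empty list. In phase $t$, answer the guard's calls as though it accepted the listed paths and all paths beginning with $e_1,\dots,e_{tb}$. Whenever an accepted path is returned, add it to the list. The final instance uses the final list, with the hidden path added if $\chi=1$. Its guard costs are pointwise at least those used at any earlier call, and they agree at the point returned by that call. So all of the guard's answers are correct for the final instance.

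Up to the end of phase $t$, the reference run depends only on $\Omega$ and $\beta_1,\dots,\beta_{tb}$. In particular, it never depends on $\chi$.

*Step 4: the reference run is the true run.* Call a gadget *busy* once it has received more than $4r$ probes. Each category has at most $T_0$ busy gadgets, so each layer has at most $BqT_0$ edges with a busy gadget.

Fix a layer $l$ with $t:=\lceil l/b\rceil-2\ge1$. The edge $e_l$ is uniform on its layer and independent of the run through phase $t$. It has a busy gadget at that time with probability at most $BqT_0/q^4$. The sum over all layers is at most
$$TBT_0/q^3\le1/b=o(1).$$
Outside these events, every gadget of every $e_l$ has received at most $8r$ probes by the end of phase $\lceil l/b\rceil-1$. For $l\le2b$, this follows from the limit of $4r$ probes per phase. In all later phases, $e_l$ is treated as valid. For $e_T$ there is no later phase.

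By (5.6), with probability $1-o(1)$ all answers in the reference run are therefore correct for both values of $\chi$.

*Step 5: the listed paths in case (G).* Let $P$ be a path added to the list in phase $t$. It follows the hidden path through layer $tb<T$. These layers contribute nothing to $\sum_{f\in P}\rho(f)$, because siblings share no class. The next $b-1$ layers and the last layer contribute at most $3b+6$.

Condition on $\Omega$ and $\beta_1,\dots,\beta_{tb}$, which determine $P$. In each remaining layer $l$, the edge $e_l'$ is uniform. It shares a class with the edge of $P$ with probability at most $B/q\le1/T$. These events are independent within each residue class of layers modulo $b$. So at least $\ell$ of them occur in a given residue class with probability at most $1/\ell!$.

Take a union bound over the $b$ residue classes and the at most $n^2$ calls to the guard. With probability $1-o(1)$, every path listed during the run satisfies
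$$\sum_{f\in P}\rho(f)\le3b+6+3b\ell\le6b\ell\le B'/2 .$$

*Step 6: conclusion.* By Lemma 4.3, with probability $1-o(1)$ we have $\alpha^\star=0$ if $\chi=1$ and $\alpha^\star>\epsilon$ if $\chi=0$. The objective value of an $\epsilon$-optimizer is then positive exactly when $\chi=0$.

In case (G), choose an outcome in which all the events above hold. The deterministic algorithm receives identical answers on the two resulting instances, so it fails on one of them. This proves Theorem 2.4.

In case (F), there is no guard, and the distribution of the instance does not depend on the algorithm. The output agrees, with probability $1-o(1)$, with that of a run independent of $\chi$. The algorithm therefore succeeds with probability at most $1/2+o(1)<2/3$. This proves Theorem 2.5. ∎
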